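# A Finite-Dimensional Converse to the Tool-Theorem of Monotone Operator Theory

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The question treated here descends from two theorems of 1934. Kirszbraun [3] extended nonexpansive mappings between Euclidean spaces, and McShane [6] extended real-valued ones on any metric space. Forty years later Minty [7] traced Kirszbraun's theorem and the Debrunner–Flor lemma [1] to a single statement about a quadratic form. When the linear mapping in his Corollary is a projection, the statement is this. If $Q$ is a quadratic form on $X\oplus Y$, nonnegative on $X$ and non-positive on $Y$, then a finite set with $Q(z_i-z_j)\ge0$ can be enlarged, preserving these inequalities, by a point with any prescribed $X$-component.

Applications often impose several such inequalities at once, and then the conclusion can fail. Ryu, Taylor, Bergeling and Giselsson [9] showed that it does for strong monotonicity combined with a Lipschitz condition. There is an older, parallel question: for which pairs of normed spaces $X,Y$ does Kirszbraun's theorem hold? Nachbin [8] characterized the ranges that work for every domain. Grünbaum [2] settled the case of a plane mapped into itself, and Schönbeck [10, 11] that of a strictly convex range. We know of no general classification for either question.

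One way to obtain the extension property is obvious: split $Y$ into blocks, and apply Kirszbraun's or McShane's theorem in each. We prove that there is no other way in the following two settings, where $\dim X\ge2$ and $\dim Y<\infty$.

- **Theorem 1** treats every finite system of quadratic forms, non-positive on $Y$, whose solution set over each $x\neq0$ is a convex body and over $x=0$ is a point.
- **Theorem 2** treats every pair of real normed spaces. Kirszbraun's theorem holds exactly when $Y$ is $\ell_\infty^m$, or $X$ is an inner product space and $Y$ is an $\ell_\infty$-sum of Euclidean spaces.

The main device is to adjoin very distant points to a monotone set. They dictate some coordinates of every extension and leave the others free. Two ingredients have classical antecedents. The forced midpoint of Lemma 3 is familiar from the strictly convex case, and Lemma 2(c) adapts the link between intersection properties and Riesz interpolation found in [5, 8]. Standard facts about convex bodies are in [4].

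## 2. Results

All spaces are real, $\dim X\ge2$, $\dim Y=m<\infty$, and $Z=X\oplus Y$. Call $C\subset Z$ a *constraint* if

- $tC\subset C$ for all real $t$, and $C$ meets each finite-dimensional subspace in a closed set;
- the sections $C(x)=\{y:(x,y)\in C\}$ are nonempty and convex, and $C(0)=\{0\}$.

The sections are then compact. If $\dim X<\infty$, there is a constant $c$ with $|y|\le c|x|$ on $C$. The constraint is *solid* if $C(x)$ has interior for every $x\ne0$. A subset of $Z$ is *monotone* if all its differences lie in $C$. We study the following property.

**(E)** For every finite monotone set $M$ and every $x\in X$, there is a $y$ such that $M\cup\{(x,y)\}$ is monotone.

By compactness and Zorn's lemma, (E) holds exactly when every monotone set lies in the monotone graph of a mapping defined on all of $X$.

A *shear* is a change of variables $(x,y)\mapsto(x,y-Ax)$ with $A$ linear. We say that $C$ *splits* if, after a shear, there is a decomposition $Y=Y_1\oplus\dots\oplus Y_k$ such that $C$ is defined by one condition on each component $y_i$, of one of two kinds:

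**(K)** $\dim Y_i\ge2$ and $|y_i|_i\le\|x\|_i$, where both norms come from inner products;

**(M)** $Y_i=\mathbb R$ and $-p_i(-x)\le y_i\le p_i(x)$, where $p_i$ is sublinear.

A split constraint has (E). For (K) this is Kirszbraun's theorem. For (M) with data $(x_j,t_j)$, McShane's value $\min_j[t_j+p_i(x-x_j)]$ serves.

*In Lemmas 1–4, $\dim X=2$ and $C$ is a constraint with* (E). *In Lemmas 2–4 it is also solid.* Let $K$ be the compact convex set of linear mappings whose graphs lie in $C$. For $\varphi\in Y^*$ put $h(x,\varphi)=\max\{\varphi(y):y\in C(x)\}$.

**Lemma 1.** *$C(x)=\{Ax:A\in K\}$ for every $x$.*

*Proof.* Given $y\in C(x)$, take $f:X\to Y$ with monotone graph, $f(0)=0$ and $f(x)=y$. It is Lipschitz. Its mollifications $f_\varepsilon$ have monotone graphs because the sections are convex, so their derivatives lie in $K$. Hence $A_\varepsilon=\int_0^1Df_\varepsilon(tx)\,dt\in K$, and $A_\varepsilon x\to y$. ∎

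Thus $C(x)$ varies continuously and $h(\cdot,\varphi)$ is sublinear. If $C$ is solid and $A$ is in the relative interior of $K$, the graph of $A$ lies in $\operatorname{int}C$, apart from the origin.

Call $x_0\ne0$ *regular* if every $h(\cdot,\varphi)$ is differentiable at $x_0$.

**Lemma 2.** *Let $p=(x_0,y_0)\in\partial C$ with $x_0$ regular, and let $A\in K$ satisfy $Ax_0=y_0$. Let $N$ be the cone of outer normals to $C(x_0)$ at $y_0$, and put*
$$U=\{u\in Y:\varphi(u)<0\text{ for all }\varphi\in N\setminus\{0\}\}.$$

(a) *If $x\in X$ and $u\in U$, then $Rp+(x,Ax+u)\in C$ for all large $R$.*

(b) *If $N=\mathbb R_+\varphi$, then every $(x,y)\in C$ with $\varphi(y)=\varphi(Ax)$ lies on the graph of some $A'\in K$ with $\varphi A'=\varphi A$.*

(c) *If the graph of $A$ meets $\operatorname{int}C$, the exposed rays of $N$ are linearly independent.*

*Proof.* For $\varphi\in N$, the functional $\varphi A$ is a subgradient of $h(\cdot,\varphi)$ at $x_0$, hence its gradient. Therefore
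$$h(Rx_0+x,\varphi)=R\varphi(y_0)+\varphi(Ax)+o(1)\qquad(R\to\infty).\tag{1}$$

(a) Suppose the assertion fails for arbitrarily large $R$. Take unit functionals $\varphi_R$ separating $Ry_0+Ax+u$ from $C(Rx_0+x)$, and $A_R\in K$ with $\varphi_R(A_Rx_0)=h(x_0,\varphi_R)$. Then
$$\varphi_R(Ax+u-A_Rx)>R\,[h(x_0,\varphi_R)-\varphi_R(y_0)]\ge0 .$$
Subsequential limits $\varphi,A'$ satisfy $\varphi\in N$ and, by regularity, $\varphi A'=\varphi A$. So $\varphi(u)\ge0$, a contradiction.

(b) Put $\ell(x,y)=\varphi(y-Ax)$, and let $M\subset\ker\ell$ be finite, nonempty and monotone. Choose $u$ with $\varphi(u)=-\varepsilon<0$. By (a), the points $\pm(Rp+u)$ may be adjoined to $M$ for large $R$. By (1), an extension $(x,y)$ of the enlarged set has $|\ell(x,y)|\le\varepsilon+o(1)$. The values $y$ stay bounded, so we may let $R\to\infty$ and then $\varepsilon\to0$. Thus $C\cap\ker\ell$ is a constraint with (E), and Lemma 1 applies to it.

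(c) A dependence can be written $\sum_{i\in I}\varphi_i=\sum_{j\in J}\varphi_j$, where $I,J$ are disjoint and the functionals generate distinct exposed rays. For $i\in I\cup J$, choose $t_i$ on which $\varphi_i$ vanishes and all other rays of $N$ are negative. Fix $e\in U$ and put $u_i=\lambda t_i-e$. Then $\varphi_i(u_i)>0$, and for large $\lambda$ we have $u_i+u_j\in U$ whenever $i\ne j$.

Let $q\in\operatorname{int}C$ lie on the graph of $A$, and put $z_i=Rp+s_iq+u_i$. Choose the numbers $s_i$ so far apart that all $z_i-z_j$ lie in $C$. By (a), $z_i+z_j\in C$ for $i\neq j$ and large $R$. So $\{z_i:i\in I\}\cup\{-z_j:j\in J\}$ is monotone. If $(0,w)$ extends it, (1) gives
$$\varphi_i(u_i-w)\le o(1)\quad(i\in I),\qquad \varphi_j(u_j+w)\le o(1)\quad(j\in J).$$
Adding gives $\sum_{I\cup J}\varphi_i(u_i)\le o(1)$, which is false. ∎

**Lemma 3.** *Let $v=(x,y)$, where $y$ is an extreme point of $C(x)$. If $p\pm v\in\operatorname{int}C$, then $p\in\operatorname{int}C$.*

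*Proof.* For $p'$ near $p$, the set $\{p',v,-v\}$ is monotone. If $(0,w)$ extends it, then $y\pm w\in C(x)$. Hence $w=0$ and $p'\in C$. ∎

The next lemma is the central one. It says that a small piece of quadric in the boundary governs the whole constraint. We write $Q(z,w)$ for the symmetric bilinear form of $Q$.

**Lemma 4.** *Let $Q$ be a quadratic form on $Z$ with kernel $L$. Suppose that $Q\ge0$ on $C$, that $Q\le0$ on $Y$, and that $Q$ has negative index $\mu\ge2$. Suppose also that $C$ coincides with $\{Q\ge0\}$ near some nonzero point of $\partial C$.*

*Then $L\subset Y$, and after a shear, with $Y=Y'\oplus L$, we have $Q(x,y',u)=|x|^2-|y'|^2$ for Euclidean norms. For $x\ne0$ and $|y'|\le|x|$, the slice*
$$S(x,y')=\{u\in L:(x,y',u)\in C\}$$
*is a convex body in $L$, with support function*
$$\sigma(x,y';\psi)=\sigma_0(x,\psi)+\langle a(\psi),y'\rangle\qquad(\psi\in L^*),\tag{2}$$
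*where $a(-\psi)=-a(\psi)$. For each linear $T:X\to Y'$ of norm one, the constraint $C_T\subset X\oplus L$ with sections $S(x,Tx)$ has* (E).

*Proof.* A quadratic form with a zero that is a local minimum is positive semidefinite. So $Q>0$ on $\operatorname{int}C$, and $Q$ is positive definite on some complement of $Y$. It follows that $L\subset Y$ and that $\bar Z=Z/L$ has signature $(2,\mu)$. Bars denote classes modulo $L$.

Call a nonzero null vector $\bar p$ *thick* if it has a lift $p$ near which $C$ coincides with $\{Q\ge0\}$. Thick vectors form a nonempty open part of the null cone. We shall use this observation:

$(*)$ If $\bar p$ is thick and $\bar w\in\bar p^\perp\setminus\mathbb R\bar p$, then every vector near $\bar w$ is orthogonal to a thick vector.

Indeed, the restriction of $Q(\bar w,\cdot)$ to the null cone vanishes at $\bar p$ with nonzero differential.

*Step 1. If $q,q'\in C$, $n=q-q'\in Y$ and $Q(q)=Q(q')=Q(n)=0$, then $n\in L$.*

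The set $\{-q,0,q'\}$ is monotone, by convexity of the sections. Extend it by a point $z$ over $\delta x$, where $\delta>0$. Since $z\in C$, we have $z=O(\delta)$. Adding $Q(z+q)\ge0$ and $Q(z-q')\ge0$ gives $Q(z)+Q(z,n)\ge0$. As $Q$ is semidefinite on $Y$, the vector $n$ is orthogonal to $Y$, so $Q(z,n)=\delta Q(x,n)$. Letting $\delta\to0$ gives $Q(x,n)\ge0$ for all $x\in X$. Thus $n\in L$.

Take $q=p+\varepsilon n$ and $q'=p$. For thick $\bar p$ we obtain
$$n\in Y,\quad Q(n)=Q(p,n)=0\quad\Longrightarrow\quad n\in L.\tag{3}$$

*Step 2. Let $\bar p$ be thick and $M$ finite and monotone. If $Q(p,w-z)=0$ and $Q(w-z)\ge0$ for all $z\in M$, then some point of $w+L$ extends $M$.*

The vectors $w-z\pm Rp$ satisfy $Q\ge0$, and their directions tend to $\pm p$. So for large $R$ both points $w\pm Rp$ may be adjoined to $M$. Extend the resulting set by a point $w+n$ with $n\in Y$. Then $Q(n)\pm2RQ(p,n)\ge0$ and $Q(n)\le0$, so (3) gives $n\in L$.

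In particular, every $\bar w\in\bar p^\perp$ with $Q(\bar w)\ge0$ has a lift in $C$.

*Step 3. $Q$ is negative definite on $Y/L$.*

Suppose $\bar n\in Y/L$ is null and nonzero, and let $\bar p$ be thick. By (3), $Q(\bar p,\bar n)\ne0$. The orthogonal complement of these two vectors has signature $(1,\mu-1)$, so it contains a null vector $\bar q\ne0$. By $(*)$ and Step 2, both $\bar q$ and $\bar q+t\bar n$ have lifts in $C$ for small $t\neq0$. This contradicts Step 1.

Completing the square now gives the stated form of $Q$. Identify $\bar Z$ with $X\oplus Y'$.

*Step 4. The slices over hyperplanes orthogonal to thick vectors.*

Let $\bar p=(e,f)$ be thick, with $|e|=|f|=1$, and take orthonormal coordinates on $X$ with $e=(1,0)$. On $\bar p^\perp$ we have $y'=x_1f+\beta$ with $\beta\perp f$, and $Q=x_2^2-|\beta|^2$. Hence
$$H(\bar p)=\bar p^\perp\cap\{Q>0\}$$
consists of two relatively open convex cones. Apply Step 2 with $M=\{0,v\}$, where $v\in C$ lifts $\bar w_1+\bar w_2$. It gives
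$$S(\bar w_1+\bar w_2)\subset S(\bar w_1)+S(\bar w_2)\qquad(\bar w_1,\bar w_2\in H(\bar p)).$$
So $\sigma(\cdot\,;\psi)$ is convex on each cone. It is also concave in $y'$, because $C(x)$ is convex. It is therefore affine in $\beta$. A semidefinite distributional Hessian with a zero diagonal entry has a zero row, so $\nabla_\beta\sigma$ is constant on each cone.

Let $\Omega$ be the union of the sets $H(\bar p)$ over all thick $\bar p$. It is open by $(*)$. Fix a point of $H(\bar p)$. For $(x,y')$ near it and a unit vector $f'$ near $f$, the equation $\langle e',x\rangle=\langle f',y'\rangle$ has a unit solution $e'$ near $e$, because $x_2\ne0$. The vector $(e',f')$ is then thick.

So, near the fixed point, $\sigma$ is affine in every direction of $Y'$ orthogonal to such an $f'$. These directions span $Y'$, since $\mu\ge2$. By concavity, $\sigma$ is locally affine in $y'$, with slope depending only on $x$. The component of that slope orthogonal to $f'$ is locally independent of $x$, by the constancy of $\nabla_\beta\sigma$. Using two choices of $f'$, we conclude that *$\nabla_{y'}\sigma$ is locally constant on $\Omega$.*

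Every $(x,y')$ near $\bar p$ with $Q>0$ belongs to $\Omega$: take $f'=y'/|y'|$ and a unit $e'$ with $\langle e',x\rangle=|y'|$. For a suitable neighborhood, these points form a connected set meeting both cones of $H(\bar p)$. Thus $\nabla_{y'}\sigma$ has a single value $a(\psi)$ on $H(\bar p)$. The identity $\sigma(-\bar z;\psi)=\sigma(\bar z;-\psi)$ shows that $a$ is odd.

Define $\tilde\psi\in Y^*$ by $\tilde\psi(y',u)=\psi(u)-\langle a(\psi),y'\rangle$. By concavity in $y'$, formula (2) holds with $\sigma_0(x,\psi)=h(x,\tilde\psi)$ at every point of $\Omega$ where the slope is $a(\psi)$. For $\psi\neq0$, the width of the slice at such a point is
$$h(x,\tilde\psi)+h(x,-\tilde\psi),\tag{4}$$
which is continuous and positive for $x\ne0$.

*Step 5. Every nonzero null vector is thick.*

Let $\bar q\in\bar p^\perp\setminus\mathbb R\bar p$ be null. By $(*)$, the points near $\bar q$ with $Q>0$ form a connected subset of $\Omega$, and this set meets $H(\bar p)$. So (2) holds there. By (4), the slices converge to a convex body in $L$ as the point tends to $\bar q$. They therefore contain a fixed ball. Since $C$ is closed, $\bar q$ is thick.

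Now let $\bar q$ be any nonzero null vector. A totally null plane through $\bar p$ contains a nonzero vector orthogonal to $\bar q$. Two applications of the preceding paragraph show that $\bar q$ is thick.

Consequently $\Omega=\{Q>0\}$. This set is connected, so (2) holds throughout it. The formula extends to $|y'|=|x|$ because $C(x)$ is closed and convex.

Finally, if $\|T\|=1$, then $Q$ is nonnegative on the graph of $T$ and vanishes at some $\bar p\ne0$ there. The graph thus lies in $\bar p^\perp$, and Step 2 gives (E) for $C_T$. ∎

We now allow $X$ to have any dimension, finite or infinite, from two upward.

**Lemma 5.** *A solid constraint splits if its restriction over each plane in $X$ splits.*

*Proof.* Each $C(x)$, $x\ne0$, is a direct sum of ellipsoids and segments along some decomposition $Y=\bigoplus Y_i$. The normals at its smooth boundary points form $\bigcup Y_i^*\setminus\{0\}$, so $C(x)$ determines the decomposition. Any two vectors lie in a plane, so the decomposition is independent of $x$.

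If $\dim Y_i=1$, the upper endpoint of the $i$th summand is sublinear on each plane, hence on $X$. Otherwise that summand is $c_i(x)+\rho_i(x)E_i$ for a fixed centered ellipsoid $E_i$. On each plane, $c_i$ is linear and $\rho_i$ is a norm obeying the parallelogram law. The same therefore holds on $X$. ∎

**Theorem 1.** *Let $\dim X\ge2$ and $\dim Y<\infty$. Let $Q_1,\dots,Q_r$ be quadratic forms on $X\oplus Y$, each non-positive on $Y$, and put*
$$C=\{z:Q_1(z)\ge0,\dots,Q_r(z)\ge0\}.$$
*Assume that $C\cap Y=\{0\}$ and that $C(x)$ has interior for every $x\ne0$. Then $C$ has* (E) *if and only if it splits.*

The assumption on interiors holds, for example, when each $Q_j$ is positive definite on $X$.

*Proof.* Assume (E). By Lemma 5 we may take $\dim X=2$. We use induction on $m$, the case $m=0$ being trivial.

Shear so that $X\setminus\{0\}\subset\operatorname{int}C$. Discard the positive semidefinite forms; the others are positive definite on $X$. Then discard forms one at a time, as long as this changes no section over $x\ne0$.

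For each remaining $Q_j$, some point $(x,y)$ with $x\neq0$ violates the $j$th inequality and no other remaining one. By concavity, the segment from $(x,0)$ to $(x,y)$ contains a point where $Q_j=0$ and the other remaining forms are positive. Near this boundary point, $C$ coincides with $\{Q_j\ge0\}$.

*Case 1. Some remaining form has negative index at least two.*

Apply Lemma 4. The constraints $C_T$ and $C_{-T}$ are solid, have (E), and are defined by restrictions of the original forms. By induction they split, so their sections are centrally symmetric. Thus the odd parts of both functions
$$\psi\mapsto\sigma_0(x,\psi)\pm\langle a(\psi),Tx\rangle$$
are linear. Since $a$ is odd and the vectors $Tx$ span $Y'$, it follows that $a$ is linear.

Hence $S(x,y')=S(x,0)+Wy'$ for a linear $W:Y'\to L$. Replace $Y'$ by the graph of $W$. Then $C$ is defined by $|y'|\le|x|$ together with a shear of $C_T$, and so it splits.

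*Case 2. Every remaining form has negative index one.*

Each $Q_j$ is then a form of signature $(2,1)$ in $x$ and one functional $\varphi_j(y)$. The sections over $x\ne0$ are polytopes with facet normals in the finite set $\Phi=\{\pm\varphi_j\}$.

Every $x\ne0$ is regular. To see this, write $\varphi\in Y^*$ as a nonnegative combination of the normals of the inequalities active at a maximizer of $\varphi$ on $C(x)$. Each such inequality bounds $\pm\varphi_j(y)$ by a simple root of $Q_j$, which is locally smooth in $x$. So the convex function $h(\cdot,\varphi)$ is touched from above at $x$ by a smooth function, and is differentiable there.

A form of signature $(2,1)$ has no totally null plane. Hence *the graph of each $A\in K$ meets $\partial C$ in only finitely many lines.* By Lemma 2(c), each vertex of $C(x)$ lies on exactly $m$ facets.

Call $\psi\in Y^*$ *generic* if it lies in no proper subspace spanned by members of $\Phi$. Its maximizer $v_\psi(x)$ on $C(x)$ is a unique vertex, continuous in $x\ne0$, and $v_\psi(-x)=-v_{-\psi}(x)$. There are only finitely many functions $v_\psi$, since $v_\psi$ depends only on the connected component of $\psi$ among the generic functionals. So there is a dense open set of $x$ on which all the sets
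$$\{\varphi\in\Phi:\varphi(v_\psi(x))=h(x,\varphi)\}$$
are locally constant. Let $x_0$ belong to it.

Let $F$ be a facet of $C(x_0)$ with outer normal $\varphi\in\Phi$. We claim that *$F$ contains exactly one of $v_\psi(x_0)$ and $v_{-\psi}(x_0)$.* Choose $A\in K$ with $Ax_0$ in the relative interior of $F$, and put
$$\lambda(x)=\varphi(v_\psi(x)-Ax).$$

This function has no zero outside $\mathbb Rx_0$. At such a zero, Lemma 2(b) would give $A'\in K$ with $A'x=v_\psi(x)$ and $A'x_0\in F$. The points $(x_0,A'x_0)\pm t(x,A'x)$ would be interior to $C$ for all but finitely many $t$, contrary to Lemma 3. So $\lambda$ has constant sign on each open half-plane bounded by $\mathbb Rx_0$.

If $F$ contains neither vertex, then $\lambda(x_0)<0<\lambda(-x_0)$, which is impossible. If it contains both, then for $x$ near $x_0$ and off $\mathbb Rx_0$,
$$\varphi(v_{\pm\psi}(x))=h(x,\varphi)>\varphi(Ax).$$
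Thus $\lambda(x)>0>\lambda(-x)$ for such $x$ on either side of $x_0$, which is also impossible. The claim follows.

Fix a vertex $v$ of $C(x_0)$, with normal cone $N(v)$. For every generic $\psi\in N(v)$, the vertex $v_{-\psi}(x_0)$ lies on exactly those facets that miss $v$. It is therefore a single vertex $v'$. So $-N(v)\subset N(v')$, and equality holds by symmetry. The facet normals are thus $m$ independent functionals and their negatives, and $C(x_0)$ is a parallelepiped.

By continuity, every $C(x)$ with $x\ne0$ is a parallelepiped with normals in $\Phi$. The finitely many possible systems of normal directions divide the connected set $X\setminus\{0\}$ into disjoint relatively closed sets. Only one system occurs, and $C$ splits into conditions of kind (M). ∎

For norms, no quadratic structure is given in advance. The main work in the next proof is to show that (E) produces it.

**Theorem 2.** *Let $X,Y$ be real normed spaces with $\dim X\ge2$ and $\dim Y=m<\infty$. Every nonexpansive mapping from a subset of $X$ into $Y$ extends nonexpansively to $X$ if and only if*

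1. *$Y$ is isometric to $\ell_\infty^m$, or*
2. *$X$ is an inner product space and $Y$ is isometric to $\ell_2^{m_1}\oplus_\infty\dots\oplus_\infty\ell_2^{m_k}$.*

*Proof.* The two alternatives say precisely that $C=\{(x,y):\|y\|\le\|x\|\}$ splits. So we assume (E) and, by Lemma 5, that $\dim X=2$. Since $h(x,\varphi)=\|x\|\|\varphi\|$, every smooth point of the unit circle of $X$ is regular.

Let $B$ be the unit ball of $Y$. A smooth point $y_0\in\partial B$ has a norming functional $\varphi$, a face $F=B\cap\{\varphi=1\}$, and a *direction space* $L=\operatorname{span}(F-F)$. Relative interior points of $F$ are smooth too, and we take $y_0$ to be one. We prove two assertions.

(i) If $\operatorname{codim}L=1$, then $|\varphi(e)|=1$ for every extreme point $e$ of $B$.

(ii) If $\operatorname{codim}L\ge2$, then $X$ and $Y/L$ are Euclidean, and Lemma 4 applies to $Q(x,y)=\|x\|^2-\|y+L\|^2$.

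For (i), suppose $|\varphi(e)|<1$. Let a unit functional $\xi$ expose a point $x_0$ of the unit ball of $X$, and choose a unit vector $x$ with $\xi(x)=\varphi(e)$. For small $t\ne0$,
$$\|y_0+te\|=1+t\varphi(e)<\|x_0+tx\|.$$
This contradicts Lemma 3.

We prove (ii) in three steps, by induction on $\operatorname{codim}L$. Bars denote classes modulo $L$.

*Step 1. $X$ is Euclidean.*

Let $x_0$ be any smooth unit vector. Choose coordinates $(s,t)$ on $X$ in which $x_0=(1,0)$, its norming functional is $s$, and $\|(0,1)\|=1$. The set $K_0=\{A\in K:\varphi A=s\}$ consists of mappings $(s,t)\mapsto sf+tw$ with $f\in F$ and $w\in B\cap\ker\varphi$. We write them as pairs $(f,w)$. By Lemma 2(b),
$$C(s,t)\cap\{\varphi=s\}=\{sf+tw:(f,w)\in K_0\}.\tag{5}$$

Let $D$ be the image of $B\cap\ker\varphi$ in $\ker\varphi/L$. It is a symmetric convex body in a nonzero space. By (5) at $(0,1)$, every element of $D$ occurs as a $\bar w$. Thus, for unit vectors $(s,t)$,
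$$\bar B\cap\{\varphi=s\}=s\bar y_0+tD .$$
So $s$ determines $|t|$ on the unit circle, and $(s,t)\mapsto(s,-t)$ is an isometry. Varying $x_0$ gives infinitely many linear isometries of the plane $X$, which is therefore Euclidean. It follows that
$$\|s\bar y_0+b\|^2=s^2+\|b\|^2\qquad(b\in\ker\varphi/L).\tag{6}$$
In particular, $Y/L$ has an isometric reflection along $\bar y_0$.

*Step 2. $B$ coincides with $B+L$ near $y_0$.*

Fix a linear projection $\pi:Y\to L$. For $b\in D$ put
$$G(b)=\{\pi f:(f,w)\in K_0,\ \bar w=b\},\qquad S(s,b)=\{\pi(sf+w):(f,w)\in K_0,\ \bar w=b\}.$$
By (5), $S(s,b)$ is the slice of $C(s,1)$ over $s\bar y_0+b$. It is convex and within Hausdorff distance $\|\pi\|$ of $sG(b)$. The graph of $G$ is compact and convex. Also $G(0)=\pi F$, because $(f,0)\in K_0$ for every $f\in F$. So this graph has interior.

Given $b_0\in\operatorname{int}D$, we can therefore choose $f\in F$ with $\pi f\in\operatorname{int}G(b)$ for all $b$ near $b_0$. Put $p=(x_0,f)$. If $z=((s,1),y)$ with $\bar y=s\bar y_0+b$ and $b$ near $b_0$, then $z\pm Rp\in C$ for large $R$. Indeed, $S(s\pm R,b)$ contains a ball about $\pm R\pi f$ whose radius tends to infinity.

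Let $b_1,b_2$ be near $b_0$. Let $v\in C$ lie over $(2s,2)$, with $Y$-component in the class $2s\bar y_0+b_1+b_2$. Take $z$ as above with $b=b_1$. Then $\{0,v,z+Rp,z-Rp\}$ is monotone for large $R$. If $z+n$ extends it, with $n\in Y$, then $f\pm n/R\in B$, so $n\in L$. Hence
$$2S\bigl(s,\tfrac12(b_1+b_2)\bigr)\subset S(s,b_1)+S(s,b_2).$$
Convexity gives the reverse inclusion. So the support function of $S(s,b)$ is affine in $b\in\operatorname{int}D$.

Dividing by $s$ and letting $s\to\infty$, we obtain the same for $G(b)$. But $G(b)\subset\pi F=G(0)$, and an affine function with an interior maximum is constant. So $G(b)=\pi F$ on $\operatorname{int}D$, and on $D$ by closedness.

By (5), the slice of $B$ over $s\bar y_0+tb$ now tends to $\pi F$, uniformly in $b\in D$, as the unit vector $(s,t)$ tends to $(1,0)$. These slices eventually contain a fixed ball about $\pi y_0$. This proves Step 2.

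*Step 3. $Y/L$ is Euclidean.*

Let $y_1\notin F$ be a smooth boundary point near $y_0$, with direction space $L_1$. By Step 2, $L_1\supset L$. By (6), $\varphi$ is constant on every segment in $\partial\bar B$, so $\varphi$ annihilates $L_1$. The norming functional of $y_1$ also annihilates $L_1$, and is independent of $\varphi$. Thus $\operatorname{codim}L_1\ge2$.

Suppose $L_1\ne L$. By induction and Lemma 4, every unit functional annihilating $L_1$ exposes a face of $B$ with direction space $L_1$. Applied to $\varphi$, this gives $L_1=L$, a contradiction.

So $L_1=L$, and by Step 1 there is an isometric reflection of $Y/L$ along $\bar y_1$. Give $Y/L$ an inner product invariant under its compact group of linear isometries. Smooth points are dense, so this group contains the orthogonal reflections along all directions near $\bar y_0$. The orbit of $\bar y_0$ is then both open and closed in a Euclidean sphere, and so is the whole sphere. Hence $Y/L$ is Euclidean. Together with Step 2, this proves (ii).

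To finish, recall that $B$ is the intersection of its supporting half-spaces at smooth points. So $B=\bigcap(B+L)$, taken over all direction spaces $L$. Each $B+L$ is a slab or, by (ii), an elliptic cylinder. Write it as $\{q_L\le1\}$, with $q_L$ a positive semidefinite quadratic form.

Fix an extreme point $e$ of $B$. It lies on the boundary of every $B+L$. For slabs this is (i). For the other cylinders, (2) shows that a slice over an interior point of $\bar B$ is the average of two slices over other points, so it contains no extreme point of $B$.

For each $L$ there is therefore a unit functional $\varphi_L$ annihilating $L$, with $\varphi_L(e)=1$. Its face has direction space $L$, by Lemma 4 in the cylinder case, so the $\varphi_L$ are distinct. A relative interior point $y_L$ of that face is smooth, because its normals annihilate $L$ and $Y/L$ is Euclidean. Hence $y_L-e$ exposes the ray $\mathbb R_+\varphi_L$ of the normal cone at $e$.

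Apply Lemma 2(c) at $(x_0,e)$, with $x_0$ a smooth unit vector and $A(s,t)=se$. It shows that there are at most $m$ spaces $L$. If all are hyperplanes, $B$ is a parallelepiped and $C$ splits. Otherwise $X$ is Euclidean, and Theorem 1 applies to the finitely many forms $\|x\|^2-q_L(y)$. ∎

## 3. Corollaries

The forms used to define classes of monotone operators are usually nondegenerate. For such forms, Theorem 1 takes a simple shape.

**Corollary 1.** *In Theorem 1, let $X$ be finite-dimensional, let $\dim Y\ge2$, and let every $Q_j$ be nondegenerate. Then* (E) *holds if and only if one of the inequalities implies all the others.*

*Proof.* If one inequality defines $C$, completing the square puts it in the form (K).

Conversely, suppose $C$ splits. Consider the piece of $\partial C$ where $x\neq0$, the first block condition is an equality, and the others are strict. It is a topological hypersurface covered by the zero sets of the $Q_j$. So some relatively open part $V$ of it is an open piece of the null cone of one $Q_j$. This cone is irreducible, and $V$ spans $Z$.

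If there were a second block, small translations by $u\in Y_2$ would keep points of $V$ in $V$. Then $u$ would be $Q_j$-orthogonal to $V$, contrary to nondegeneracy. So $C$ is defined by a single form of kind (K). That form vanishes on $V$, and is therefore a positive multiple of $Q_j$. ∎

Take $X=Y=\mathbb R^n$ with $n\ge2$. The corollary covers finite combinations of the inequalities
$$\langle x,y\rangle\ge\langle Px,x\rangle,\qquad \langle x,y\rangle\ge\langle P'y,y\rangle,\qquad \langle P'y,y\rangle\le\langle P''x,x\rangle,$$
with $P$ symmetric and $P',P''$ positive definite, provided they define a solid constraint. These express strong monotonicity, cocoercivity and Lipschitz continuity with matrix moduli. The failure found in [9] thus occurs for every such combination that does not reduce to one of its members.

Setting $X=Y$ in Theorem 2 gives Grünbaum's alternative in every finite dimension.

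**Corollary 2.** *Kirszbraun's theorem holds for mappings of a finite-dimensional real normed space into itself exactly when its unit ball is an ellipsoid or a parallelepiped.*

The last corollary concerns differential inclusions with prescribed values.

**Corollary 3.** *Let $X$ be finite-dimensional, and let $C$ be a constraint of Theorem 1 or Theorem 2 that does not split. Let $K$ be the set of linear mappings with graph in $C$. Then there are at most $m+1$ points $(x_i,y_i)$, with $y_i-y_j\in C(x_i-x_j)$, such that no Lipschitz $f:X\to Y$ satisfies $f(x_i)=y_i$ and $Df\in K$ almost everywhere.*

*Proof.* Property (E) fails. By Helly's theorem, it fails for a set of at most $m+1$ points. A mapping $f$ as described would have a monotone graph, by mollification, and would extend that set. ∎

## 4. Projected Extensions

Two examples show what a wider classification would have to accommodate.

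First, the sign condition on $Y$ cannot be omitted from Theorem 1. The system
$$y_1^2\le|x|^2,\qquad y_2^2\le|x|^2+y_1^2$$
has (E): extend $y_1$ as a function of $x$, and then $y_2$ as a function of $(x,y_1)$. Its sections are not convex, so it does not split.

Second, the two theorems are not special cases of one splitting theorem for all solid constraints. For $x\in\mathbb R^2$ put $p(x)=\max(x_1,0)+\max(x_2,0)$. Given $y\in\mathbb R^2$, put $y_3=x_1+x_2-y_1-y_2$, and define $C$ by
$$-p(-x)\le y_i\le p(x)\qquad(i=1,2,3).$$
This constraint is solid. It does not split, since $C(1,0)$ is a triangle.

To verify (E), it suffices to extend finite data $x\mapsto y(x)$ to $x=0$. Put
$$\alpha_i=\max_x[y_i(x)-p(x)],\qquad \beta_i=\min_x[y_i(x)+p(-x)].$$
Sublinearity gives $\alpha_i\le\beta_i$. It remains to show $\sum\alpha_i\le0\le\sum\beta_i$.

Let $x^i$ attain $\alpha_i$. One of these three points, say $x^1$, is the strict minimum in neither coordinate. Then
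$$\sum_iy_i(x^i)\le x^1_1+x^1_2+p(x^2-x^1)+p(x^3-x^1)=\max_ix^i_1+\max_ix^i_2\le\sum_ip(x^i).$$
This is the first inequality, and the second follows by symmetry.

We have not classified general convex constraints, quadratic systems with unbounded sections, or infinite-dimensional ranges. In the last case the compactness arguments of Section 2 and the induction on $\dim Y$ would need substitutes.
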